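# Trading Anomalies for Extensional Differences in BC-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathrm{BC}^a_m$ denote behaviourally correct function learning with at most $a$ anomalies and at most $m$ semantic mind changes. Jain, Stephan and Terwijn found the number of mind changes needed to remove all anomalies, and left the general inclusion problem open. We solve this problem: with $c=\max(a-b,0)$, the inclusion $\mathrm{BC}^a_m\subseteq \mathrm{BC}^b_n$ holds if and only if $n+1\ge(m+1)(c+1)$. For teams the tradeoff becomes additive: a simulation by some finite team is always possible if and only if $n\ge m+c$. For teams of a given size $l$, the least sufficient $n$ is $m+\lceil (m+1)/l\rceil$ when $c=1$, and it is $m+\Theta(1+m/l^{1/c})$ for all fixed $a>b$.

**Keywords.** Inductive inference, behaviourally correct learning, semantic mind changes, anomalies, team learning.

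## 1 Introduction

In the model of Gold [6], a learner reads the values of a recursive function and must eventually settle on one program for it. This is called Ex-learning. The BC-learners of Bārzdins [1] and Case and Smith [3] may go on producing new programs, provided that almost all of them are correct. Both models become stronger if the programs may fail on finitely many inputs, called anomalies [2,3]. An Ex-learner cannot in general repair even one anomaly, however often it changes its mind [3]. A team of learners can. The power of teams to correct errors was studied by Smith [9] for Ex and by Daley [4] for BC. For teams with a bounded number of syntactic mind changes, see Freivalds, Smith and Velauthapillai [5] and Kalyanasundaram and Velauthapillai [8].

Jain, Stephan and Terwijn [7] counted only those changes of program that alter the function computed. With this measure a single learner can pay for anomalies with mind changes. They proved that
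$$\mathrm{BC}^a_m\subseteq \mathrm{BC}^0_{(m+1)(a+1)-1}$$
and that the bound cannot be lowered [7, Theorem 16]. At the end of their Section 5 they left open the remaining relations between the criteria $\mathrm{BC}^a_m$, both for single learners and for teams. We know of no later progress on these questions. Here we settle the first completely. We settle the second when the team may have any finite size and one member has to succeed, and we obtain tight bounds for the simulation of a learner by a team of given size.

In Section 3 we give the simulations. They start from the delaying and patching used in [7]. If only some anomalies are to be repaired, the patches have to be chosen consistently across programs whose equivalence cannot be decided. We achieve this with a fixed number of movable markers.

The optimality proof of [7] uses functions with few nonzero values, and it does not give the right bound when some anomalies may remain. In Section 4 we reduce lower bounds to a finite game. In Section 5 we use the game to prove the main result (Theorem 9):
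$$\mathrm{BC}^a_m\subseteq \mathrm{BC}^b_n\iff n+1\ge (m+1)\bigl(\max(a-b,0)+1\bigr).$$
The tradeoff of [7] is the case $b=0$.

Section 6 is about teams. Removing $c$ anomalies costs a single learner $c(m+1)$ additional mind changes. We show that it costs a large team exactly $c$, and we determine the rate at which the cost falls as the team grows.

## 2 Preliminaries and Notation

We write $\varphi_e$ for the $e$-th partial recursive function in an acceptable numbering, and $f[t]$ for the string $f(0)\ldots f(t-1)$. An *error* of a partial function $\psi$ with respect to $f$ is an $x$ such that $\psi(x)$ is undefined or differs from $f(x)$. We write $\psi=^a f$ if there are at most $a$ errors, and $\psi=^*f$ if there are finitely many.

A *learner* is a recursive map $M$ from strings to $\mathbb N\cup\{?\}$, where "?" may occur only before the first numerical output. If $M(f[t])\neq{?}$, then $M$ makes a *syntactic* mind change at $t+1$ when $M(f[t])\ne M(f[t+1])$, and a *semantic* one when $\varphi_{M(f[t])}\ne\varphi_{M(f[t+1])}$. We say that $M$ *begins a new hypothesis* at its first numerical output and at every semantic mind change.

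**Definition 1** ([3,7,9]) A learner $M$ $\mathrm{BC}^a_m$-*learns* a recursive function $f$ if $\varphi_{M(f[t])}=^a f$ for almost all $t$ and $M$ makes at most $m$ semantic mind changes on $f$. If it even makes at most $m$ syntactic mind changes, it $\mathrm{Ex}^a_m$-*learns* $f$. The same symbols denote the families of classes learnable in these ways. A class is in $[1,l]\mathrm{BC}^a_m$ if there are $l$ learners such that each function in the class is $\mathrm{BC}^a_m$-learned by at least one of them.

Unless stated otherwise, $a,b,m,n\in\mathbb N$, $l\ge1$, and
$$c=\max(a-b,0).$$

We describe learners by procedures that read $f$ and issue a finite or infinite sequence of programs. On input $\sigma$, the corresponding learner outputs the last program issued within $|\sigma|$ steps using only the data in $\sigma$, and "?" if there is none. Repeating or omitting terms of a sequence does not increase its number of changes.

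## 3 Patching anomalies

Suppose that $M$ $\mathrm{BC}^a_m$-learns $f$. The following procedure uses $c$ markers, which are initially not placed. Let $t_0=0$. Stage $s\ge1$ has three steps.

1. Search for a number $t_s>t_{s-1}$ and a set $E_s\subseteq[0,t_s)$ with $|E_s|\le a$ such that $M(f[t_s])\ne{?}$ and $\psi_s=\varphi_{M(f[t_s])}$ agrees with $f$ on $[0,t_s)\setminus E_s$.
2. As long as some element of $E_s$ is unmarked and some marker is not on an element of $E_s$, move the first such marker to the least such element.
3. Compute a program for the function $\eta_s$ that equals $f$ at the marked positions and $\psi_s$ elsewhere.

The condition in step 1 is recursively enumerable in the data. It can be met because almost all outputs of $M$ have at most $a$ errors. So every stage ends.

A *phase* is a maximal interval of stages on which $\psi_s$ is the same partial function. There are at most $m+1$ phases. A move to $x$ at stage $s$ is *essential* if $x$ is an error of $\psi_s$. The procedure does not have to recognize phases or essential moves.

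**Proposition 2**

(a) *For almost all $s$, $\eta_s=^b f$.*

(b) *After an essential move, a marker does not move again in the same phase.*

(c) *If $s<s'$ lie in the same phase and $\eta_s\ne\eta_{s'}$, then an essential move is made at some stage in $(s,s']$.*

**Proof.** (a) After step 2, either all of $E_s$ is marked or $c$ distinct elements of $E_s$ are marked. Hence at most $b$ elements of $E_s$ are unmarked. The function $\psi_s$ of the last phase has finitely many errors. For large $s$ they are all below $t_s$ and therefore in $E_s$.

(b) Suppose that a marker is on an error $x$ of $\psi_s$ at stage $s$. Then $x<t_s$, so $x\in E_{s'}$ for every $s'\ge s$ in the same phase. The marker therefore stays on $x$ until the phase ends.

(c) Within a phase, $\eta_s$ is determined by the set of marked errors of $\psi_s$. By the argument for (b), this set loses no element. It gains one only through an essential move. □

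For a single learner we issue every $\eta_s$. For a team we distribute the stages so that each member is affected by few of the essential moves.

**Theorem 3** *Let $q\ge1$ and $n=m+c\lceil (m+1)/q\rceil$. Then $\mathrm{BC}^a_m\subseteq[1,q^c]\mathrm{BC}^b_n$.*

**Proof.** Let $k=\lceil(m+1)/q\rceil$. We give each move a label in $\{1,\ldots,q\}$ in such a way that no marker makes more than $k$ essential moves with the same label.

A move to $x$ at stage $s$ is inessential exactly when $\psi_s(x)$ converges to $f(x)$. Whenever a marker moves, pause and enumerate the inessential moves among those it has made so far. Stop as soon as one of the following happens.

- The new move is enumerated. Give it the label 1.
- Some label occurs on fewer than $k$ of those earlier moves of this marker that have not been enumerated. Give the new move this label.

If the new move is essential, then by Proposition 2(b) the marker has made at most $m<qk$ earlier essential moves. Thus the search always ends. An essential move is always labelled by the second clause, so it is preceded by fewer than $k$ essential moves of the same marker with the same label. This gives the required bound.

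The *colour* of a stage is the tuple $\lambda\in\{1,\ldots,q\}^c$ in which $\lambda_p$ is the label of the latest move of marker $p$ at the end of that stage. If the marker has not yet moved, let $\lambda_p=1$. The learner $N_\lambda$ issues the program for $\eta_s$ at the stages $s$ of colour $\lambda$.

Some colour $\lambda$ occurs infinitely often. By Proposition 2(a), almost all outputs of this $N_\lambda$ have at most $b$ errors. To count its mind changes, consider consecutive stages $s<s'$ of colour $\lambda$ with $\eta_s\neq\eta_{s'}$. For at most $m$ such pairs, $s$ and $s'$ lie in different phases. For any other pair, Proposition 2(c) gives an essential move of some marker $p$ in $(s,s']$. By Proposition 2(b), this is still the latest move of $p$ at stage $s'$, so its label is $\lambda_p$. There are at most $ck$ such moves, and the intervals $(s,s']$ are disjoint. Hence $N_\lambda$ makes at most $m+ck$ semantic mind changes. □

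If the mind changes of $M$ are syntactic, the team can share these as well.

**Proposition 4** *If $n+1\ge(c+1)\lceil(m+1)/l\rceil$, then $\mathrm{Ex}^a_m\subseteq[1,l]\mathrm{BC}^b_n$.*

**Proof.** Apply the marker procedure to an $\mathrm{Ex}^a_m$-learner $M$. The stages fall into at most $m+1$ maximal intervals on which the index $M(f[t_s])$ is constant. Assign these intervals to the $l$ learners in rotation, and let each learner issue $\eta_s$ during its own intervals. Each interval lies within a phase, so by Proposition 2 it accounts for at most $c+1$ new hypotheses. The learner that receives the last interval succeeds. □

## 4 Forcing mind changes

The witness for optimality in [7, Theorem 16] is the class of functions with fewer than $(m+1)(a+1)$ nonzero values. With $b$ anomalies, this class can be learned using $\lceil(m+1)(a+1)/(b+1)\rceil$ hypotheses, by updating after every $b+1$ nonzero values. For $m=0$, $a=3$ and $b=1$ this gives two hypotheses, whereas we shall show that $\mathrm{Ex}^3_0$ requires three.

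We therefore use programs that leave some values undefined and may supply them later. This device goes back to the anomaly markers of Case and Smith [3]; see also [4,9] and [7, Theorem 19]. We organize the undefined places by means of a game.

**Definition 5** The game for $a,b,m,l$ is played by Builder and Team. A position contains a list of *open gaps*, in the order in which they were opened. Initially there is one, the *root*, which is never closed and is neither held nor released. Builder has four kinds of moves.

- *Open* a new gap and declare it *narrow* or *wide*. The new gap is *held*.
- *Close* an open gap other than the root.
- *Release* a set of held open gaps. They remain open but are no longer held.
- *Query.* This is permitted only if exactly $a$ open gaps are held, all of these are narrow, and the released open gaps stem from at most $m$ release moves.

At a query the held gaps are numbered $1,\ldots,a$ in order. Team *answers* with a pair $(i,S)$, where $1\le i\le l$, $S\subseteq\{1,\ldots,a\}$ and $|S|=c$. The answer *covers* the root, all open wide gaps, and the held gaps whose numbers are in $S$.

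At any moment, the *window* of an open gap $G$ is the part of the play from the opening of $G$ to the opening of the next gap that is still open, or to the present if there is no such gap. We say that $i$ is *charged at* $G$ if this window contains an answer $(i,S)$ that covered $G$ when it was given. The *load* of an answer $(i,S)$ is the number of open gaps at which $i$ is charged immediately afterwards.

Builder *forces load* $h$ if he has a strategy of bounded length under which every play contains an answer of load at least $h$.

A window never shrinks, so a charge lasts as long as its gap is open.

The next theorem turns charges into hypotheses. The difficulty is that one program has to serve all ways of completing its undefined places, while the learners may react differently to each completion. We keep many completions at once and use averaging to find a large set of them on which the reactions agree.

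**Theorem 6** *For all $a,b,m,n$ there are classes $\mathcal C\in\mathrm{BC}^a_m$ and $\mathcal C'\in\mathrm{Ex}^a_m$ such that the following hold for every $l$.*

(a) *If Builder forces load $n+2$, then $\mathcal C\notin[1,l]\mathrm{BC}^b_n$.*

(b) *If he does so with at most $m$ release moves in each play, then $\mathcal C'\notin[1,l]\mathrm{BC}^b_n$.*

**Proof.** A strategy of bounded length is a finite object. Let $e$ code a number $l$, a strategy with at most $T\ge1$ moves of Builder in each play, and programs for possibly partial learners $N_1,\ldots,N_l$. Let $K=l\binom ac$ be the number of possible answers, and put
$$\delta=(2K)^{-T},\qquad Q=2l(b+1)T/\delta .$$

*Construction.* Uniformly in $e$, we play the strategy and enumerate a partial function $\theta_e$. At each moment there is a current length $L$. Every open gap other than the root occupies an interval of $[1,L)$, of size 1 if it is narrow and of size $b+1$ if it is wide. The elements of these intervals are called *holes*, and $H$ is the set of holes. The part of $\theta_e$ enumerated so far has domain $[0,L)\setminus H$.

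Let $\Omega$ be the set of strings of length $L$ that agree with $\theta_e$ outside $H$ and have values below $Q$ on $H$. We maintain a set $A\subseteq\Omega$, whose *density* is $|A|/|\Omega|$. Initially $L=1$, $\theta_e(0)=e$ and $A=\Omega$. To *append a zero* means to set $\theta_e(L)=0$, extend every string in $A$ by 0, and increase $L$ by one. The moves are carried out as follows.

- *Open.* The next 1 or $b+1$ positions become the holes of the new gap, and $L$ is increased accordingly. Extend the strings of $A$ in all possible ways by values below $Q$. The density is unchanged.
- *Close.* Choose an assignment to the holes of the gap that occurs most often in $A$. Define $\theta_e$ accordingly, and keep in $A$ only the strings with this assignment. The density does not decrease.
- *Release.* Record that the holes of these gaps are *released at* $L$.
- *Query.* Say that $\sigma\in A$ *supports* $(i,S)$ if there is $t\ge|\sigma|$ such that $N_i((\sigma0^\infty)[t])$ is a program that agrees with $\sigma$ on at least one hole of every gap covered by $(i,S)$, the root excepted. This condition is recursively enumerable. Search for an answer whose load would be at most $n+1$, together with at least $|A|/(2K)$ strings supporting it and a witness $t$ for each. Here $A$ is the set at the start of the query. Append a zero at each step of the search. If the search succeeds, keep only the extensions of the strings found, append zeros until $L$ exceeds all the witnesses, and continue the play with this answer.

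If the play ends, append zeros forever. In every case $L$ tends to infinity, and the density is always at least $\delta$.

*The learner.* The learner $M$ outputs "?" on the empty string and whenever $f(0)$ is not a code as above. Otherwise, on input $f[t]$, it runs the construction for $e=f(0)$ until $L\ge t$. This determines the set $R_t\subseteq[0,t)$ of all positions released at a length less than $t$. Then $M$ outputs a program for the function that equals $f$ on $R_t$ and $\theta_e$ elsewhere. The index depends only on $e$ and on the restriction of $f$ to $R_t$.

Let $\mathcal C$ and $\mathcal C'$ consist of the recursive functions that $M$ learns according to $\mathrm{BC}^a_m$ and $\mathrm{Ex}^a_m$, respectively.

*Verification.* Suppose that a strategy as in (a) is given and that $N_1,\ldots,N_l$ witness $\mathcal C\in[1,l]\mathrm{BC}^b_n$. For (b), make the same assumptions about a strategy as in (b) and $\mathcal C'$. Let $e$ code these data. The construction accepts no answer of load greater than $n+1$, so the play cannot be completed. Hence the search at some query never ends. Let $A,\Omega,H$ be as at the start of this query. The final domain of $\theta_e$ is $\mathbb N\setminus H$.

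For $\sigma\in A$, the recursive function $f_\sigma=\sigma0^\infty$ extends $\theta_e$. So for $t\geq 1$ the program $M(f_\sigma[t])$ is undefined on $H\setminus R_t$ and agrees with $f_\sigma$ elsewhere. Since the query is permitted, $H\cap R_t$ changes at most $m$ times, and finally only the $a$ held holes remain in $H\setminus R_t$. Thus $f_\sigma\in\mathcal C$. In case (b), $R_t$ itself changes at most $m$ times, so $f_\sigma\in\mathcal C'$. In both cases the team learns $f_\sigma$.

Call $\sigma\in\Omega$ *predictable* if there are $i$ and a hole $x$, lying in a gap with first position $g$, such that $N_i(\sigma[g])$ is a program with value $\sigma(x)$ at $x$. Fix $i$, $x$ and all values of $\sigma$ other than $\sigma(x)$. Since $g\le x$, at most one of the $Q$ choices for $\sigma(x)$ is predicted. The proportion of predictable strings in $\Omega$ is therefore at most
$$l|H|/Q\le l(b+1)T/Q=\delta/2 .$$
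It follows that at least half of the strings in $A$ are unpredictable.

Let $\sigma\in A$ be unpredictable, and let $N_i$ $\mathrm{BC}^b_n$-learn $f=f_\sigma$. A sufficiently late output of $N_i$ has at most $b$ errors. It is therefore correct on some hole of every wide gap and on at least $c$ held gaps. So $\sigma$ supports some answer $(i,S)$. We claim that this answer would have load at most $n+1$.

Let $G$ be a gap at which $i$ would be charged, and suppose first that $G$ is not the root. Let $g$ be its first position, and let $g'$ be the first position of the next open gap, or $\infty$ if there is none. The charge comes from the present answer or from an earlier one. In the latter case $\sigma$ extends a string that was kept at that query, and the length exceeded its witness before the next gap was opened. In either case there is $t$ with $g<t\le g'$ such that $N_i(f[t])$ is correct on a hole of $G$. Since $\sigma$ is unpredictable, $N_i(f[g])$ is either "?" or a program that is correct on no hole of $G$. Hence $N_i$ begins a new hypothesis in $(g,g']$. If $G$ is the root, the witness shows that $N_i$ begins a new hypothesis in $[0,g']$.

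These intervals are disjoint, and $N_i$ begins at most $n+1$ hypotheses on $f$. This proves the claim.

Thus at least $|A|/2$ strings support an answer of load at most $n+1$. One such answer is supported by at least $|A|/(2K)$ strings. So the search ends, a contradiction. □

We build strategies from *routines*. A routine has bounded length, closes or releases only gaps that it opened itself, and returns one of finitely many results. Its *base* is the last open gap at the time it is called.

For a routine $X$, let $X^*$ be the following routine. Run $X$. If the result has not occurred before during this call of $X^*$, close the gaps left open by the run and start again. Otherwise stop and return the result. We call the last run the *final run*, and the earlier run with the same result its *rehearsal*. All gaps opened in earlier runs are closed when the final run starts. Hence:

(R) *From the start of the final run, and for as long as the base stays open, the rehearsal lies in the window of the base.*

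For a sequence $u$ over $\{\text{narrow},\text{wide}\}$ we define a routine $C_u$, called a *chain*. If $u$ is empty, $C_u$ makes a query and returns the answer. Otherwise write $u=\tau v$ and let $C_u=X^*$, where $X$ opens a gap of kind $\tau$, releases it at once if it is wide, runs $C_v$, and returns the result of $C_v$. Thus $C_u$ leaves one new open gap for each term of $u$, ends with a query, and returns the last answer.

**Proposition 7** *Suppose that the queries of $C_u$ are permitted and that $C_u$ returns $(i,S)$. Let $G$ be the base or one of the gaps left open by $C_u$. If the last answer covers $G$, then $i$ is charged at $G$ when $C_u$ ends.*

**Proof.** We use induction on $|u|$. The empty case is immediate. If $u=\tau v$, the induction hypothesis for the call of $C_v$ in the final run deals with all the new gaps. The rehearsal also ended with the answer $(i,S)$. Neither the status of the base nor its number among the held gaps changes during $C_u$. So if the last answer covers the base, the last answer of the rehearsal covered it too, and (R) applies. □

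## 5 Single learners

We first show that Proposition 4 is optimal. The proof is the same for every team size.

**Theorem 8** *$\mathrm{Ex}^a_m\subseteq[1,l]\mathrm{BC}^b_n$ if and only if $n+1\ge(c+1)\lceil(m+1)/l\rceil$.*

**Proof.** Sufficiency is Proposition 4. For necessity, Builder plays rounds $k=0,\ldots,m$. In round $k$ he runs a chain of $a$ narrow gaps, with result $(i_k,S_k)$. If $k<m$, he then opens a wide gap and releases it, in one move, together with these $a$ narrow gaps. There are $m$ release moves in all, and every query is permitted.

The base of each chain is the root or a wide gap. By Proposition 7, $i_k$ is charged at this base and at $c$ narrow gaps of round $k$. These gaps stay open, and they are different for different rounds. Some $i$ equals $i_k$ for at least $\lceil(m+1)/l\rceil$ values of $k$. The last answer of the last such round has load at least $(c+1)\lceil(m+1)/l\rceil$. If this number exceeds $n+1$, Theorem 6(b) refutes the inclusion. □

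We can now solve the inclusion problem of [7].

**Theorem 9** *For all $a,b,m,n\in\mathbb N$ the following are equivalent.*

(a) $\mathrm{BC}^a_m\subseteq\mathrm{BC}^b_n$.

(b) $\mathrm{Ex}^a_m\subseteq\mathrm{BC}^b_n$.

(c) $n+1\ge(m+1)\bigl(\max(a-b,0)+1\bigr)$.

**Proof.** Since $\mathrm{Ex}^a_m\subseteq\mathrm{BC}^a_m$, (a) implies (b). Theorem 8 with $l=1$ shows that (b) implies (c). Theorem 3 with $q=1$ shows that (c) implies (a). □

In particular, distinct pairs $(a,m)$ give distinct criteria. The remaining cases, with an arbitrary finite number of anomalies, follow with the help of the result $\mathrm{Ex}^0_{n+1}\not\subseteq\mathrm{BC}^*_n$ from [7, Theorem 14].

**Corollary 10** *For $b\in\mathbb N$, $\mathrm{BC}^*_m$ is never included in $\mathrm{BC}^b_n$. For $a\in\mathbb N\cup\{*\}$, $\mathrm{BC}^a_m\subseteq\mathrm{BC}^*_n$ holds if and only if $m\le n$.*

**Proof.** For the first statement, apply Theorem 9 with $a=b+n+1$. In the second, the inclusion is trivial if $m\le n$, and it fails by the result just quoted if $m>n$. □

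## 6 Teams

Let $\nu(a,b,m,l)$ be the least $n$ such that $\mathrm{BC}^a_m\subseteq[1,l]\mathrm{BC}^b_n$. By Theorem 8, a team can divide the syntactic mind changes of a learner among its members. The next result shows that this is impossible for semantic mind changes. Builder exploits the fact that a release move no longer counts against him once its gaps are closed.

**Theorem 11** $\nu(a,b,m,l)\ge m+c\lceil(m+1)/l\rceil$.

**Proof.** Let $W_0$ be the root. For $k=m,m-1,\ldots,0$ define $D_k=Z_k^*$, where $Z_k$ is the following routine.

1. Run a chain of $a$ narrow gaps followed by $m-k$ wide gaps. Let $i_k$ be the first component of its result.
2. If $k<m$, close the wide gaps of this chain. Open a wide gap $W_{k+1}$, release it in one move together with the $a$ narrow gaps of the chain, and run $D_{k+1}$, obtaining $(i_{k+1},\ldots,i_m)$.
3. Return $(i_k,\ldots,i_m)$.

Builder plays $D_0$. When $D_k$ is called, its base is $W_k$, no gap is held, and the released open gaps stem from $k$ moves. At a query in step 1 there are therefore $a$ held gaps, and the released open gaps stem from $k+(m-k)=m$ moves. So all queries are permitted.

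Consider the final run of $D_0$, within it the final run of $D_1$, and so on. Call these runs the levels $0,\ldots,m$, and let $(i_0,\ldots,i_m)$ be the result. After the last answer of the chain at level $k$, the learner $i_k$ is charged at the following gaps.

- Each $W_j$ with $j\le k$. Indeed, the rehearsal of level $j$ also returned $(i_j,\ldots,i_m)$, so it contains an answer with first component $i_k$. This answer covers $W_j$, and (R) applies.
- The $m-k$ wide gaps of the present chain, by Proposition 7.
- For every $j\le k$ with $i_j=i_k$, at least $c$ narrow gaps of level $j$, again by Proposition 7. These gaps are still open.

The load is thus at least $m+1+c\,|\{j\le k:i_j=i_k\}|$. For some $k$ this is at least $m+1+c\lceil(m+1)/l\rceil$. Now apply Theorem 6(a). □

Theorems 3 and 11 meet when $l=1$, and also in the following cases.

**Corollary 12**

(a) *$\mathrm{BC}^{b+1}_m\subseteq[1,l]\mathrm{BC}^b_n$ if and only if $n\ge m+\lceil(m+1)/l\rceil$.*

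(b) *If $l\ge(m+1)^c$, then $\nu(a,b,m,l)=m+c$.*

(c) *$\bigcup_k[1,k]\mathrm{BC}^a_m\subseteq\bigcup_l[1,l]\mathrm{BC}^b_n$ if and only if $n\ge m+c$. When the inclusion fails, there is a witness in $\mathrm{BC}^a_m$.*

**Proof.** For (a) and (b), combine Theorem 11 with Theorem 3 for $q=l$ and $q=m+1$, respectively. For (c), if $n\ge m+c$, apply (b) to each member of the given team. If $n<m+c$, the proof of Theorem 11 shows that Builder forces load $n+2$ for every $l$. The class $\mathcal C$ of Theorem 6 does not depend on $l$, so it is a witness. □

For example, $\mathrm{BC}^0_{n+1}\not\subseteq\bigcup_l[1,l]\mathrm{BC}^b_n$ for all $b$ and $n$. The case $n=0$ also follows from [7, Corollary 20].

For $c\ge2$, the number of additional mind changes in Theorem 3 falls only with the $c$-th root of the team size. We finally show that this rate cannot be improved.

**Theorem 13** *Let $a>b$. If $\mathrm{BC}^a_m\subseteq[1,l]\mathrm{BC}^b_n$, then $n\ge m+c$ and*
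$$\binom{m+a}{c}\le l\binom ac^2\binom{n-m}{c}.$$

**Proof.** Theorem 11 gives $n\ge m+c$. Let $Z$ be the set of words with exactly $a$ letters $\mathtt h$ (for hold) and $m$ letters $\mathtt r$ (for release). Write $|w|_{\mathtt h}$ and $|w|_{\mathtt r}$ for the numbers of these letters in $w$, and $\preceq$ for the prefix relation.

*The strategy.* For each prefix $w$ of a word in $Z$, we define a routine $X_w$ that returns a map from $\{z\in Z:w\preceq z\}$ to answers. If $w\in Z$, then $X_w$ makes a query and maps $w$ to the answer. Otherwise $X_w=Y_w^*$, where $Y_w$ is as follows.

1. If $|w|_{\mathtt h}<a$, open a narrow gap $G_w$, run $X_{w\mathtt h}$, and close the gaps left open by $X_{w\mathtt h}$. The gap $G_w$ stays open.
2. If $|w|_{\mathtt r}<m$, open a wide gap $W_w$ and release it, in one move together with $G_w$ if that gap exists. Then run $X_{w\mathtt r}$.
3. Return the union of the maps obtained.

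Builder plays $X_\varepsilon$, where $\varepsilon$ is the empty word. When $X_w$ is called, the held gaps are the $G_v$ with $v\mathtt h\preceq w$, and the released open gaps stem from $|w|_{\mathtt r}$ moves. So all queries are permitted. Throughout $X_{v\mathtt h}$, the gap $G_v$ is held and has number $|v|_{\mathtt h}+1$.

By Theorem 6(a), there is a play of this strategy in which all loads are at most $n+1$. Let $\chi$ be the map on $Z$ that it returns. The outermost call is *principal*, and so is each call made in step 1 or 2 of the final run of a principal call. For every $w$ there is exactly one principal call of $X_w$, and it returns a restriction of $\chi$.

*Counting charges.* Fix an answer $(i,S)$ and let $V=\chi^{-1}(i,S)$. For $z\in V$ and $1\le p\le a$, let $d_p(z)$ be the number of words $v$ such that
$$v\mathtt r\preceq z,\qquad |v|_{\mathtt h}=p-1,\qquad v\mathtt h\text{ is a prefix of a word in }V. \tag{1}$$
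We bound from below the load of the answer given in the principal call of $X_z$.

For each $w\preceq z$, the window of the base of the principal call of $X_w$ contains an answer $(i,S)$ given during that call. For $w=z$ this is the present answer. For shorter $w$ it occurs in the rehearsal, and (R) applies. The bases in question are the root, $m$ wide gaps and the $a$ held gaps. So $i$ is charged at $1+m+c$ of them.

Now let $p\in S$, and let $v$ satisfy (1). The gap $G_v$ opened in the final run of the principal call of $X_v$ is still open. It is not one of the bases just counted. Its window contains the whole principal call of $X_{v\mathtt h}$, because the gaps left by that call were closed. That call contains an answer $(i,S)$, given while $G_v$ was held with number $p$. Hence $i$ is charged at $G_v$ as well. Since the load is at most $n+1$, we obtain
$$\sum_{p\in S}d_p(z)\le n-m-c. \tag{2}$$
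Moreover, $z$ has only $m$ letters $\mathtt r$, so
$$\sum_{p\notin S}d_p(z)\le m. \tag{3}$$

*Counting words.* The map $z\mapsto(d_1(z),\ldots,d_a(z))$ is injective on $V$. To see this, let $v$ be the longest common prefix of distinct $z,z'\in V$, say with $v\mathtt h\preceq z$ and $v\mathtt r\preceq z'$. Put $p=|v|_{\mathtt h}+1$. Every word counted by $d_p(z)$ is a proper prefix of $v$ and is also counted by $d_p(z')$. In addition, $d_p(z')$ counts $v$. Thus $d_p(z)<d_p(z')$.

There are $c$ coordinates in $S$ and $b$ outside it. By (2) and (3),
$$|V|\le\binom{n-m}{c}\binom{m+b}{b}.$$
Summing over all answers gives
$$\binom{m+a}{a}\le l\binom ac\binom{n-m}{c}\binom{m+b}{b}.$$
The theorem follows from the identity $\binom{m+a}{a}\binom ac=\binom{m+a}{c}\binom{m+b}{b}$. □

**Corollary 14** *Let $a>b$. For all $m$ and $l$,*
$$\max\left\{c,\ \frac{m+1}{(b+1)^2\,l^{1/c}}\right\}\ \le\ \nu(a,b,m,l)-m\ \le\ c\left\lceil\frac{m+1}{\lfloor l^{1/c}\rfloor}\right\rceil .$$
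*Hence $\nu(a,b,m,l)=m+\Theta(1+m/l^{1/c})$, with constants depending only on $a$ and $b$.*

**Proof.** The upper bound is Theorem 3 with $q=\lfloor l^{1/c}\rfloor$. For the lower bound, apply Theorem 13 with the estimates
$$c!\binom{m+a}{c}\ge(m+1)^c,\qquad c!\binom{n-m}{c}\le(n-m)^c,\qquad \binom ac=\prod_{j=1}^c\frac{b+j}{j}\le(b+1)^c .$$
The last statement follows because $\lfloor y\rfloor\ge y/2$ for $y\ge1$. □

We have not determined the exact value of $\nu(a,b,m,l)$ in general when $c\ge2$ and $1<l<(m+1)^c$. Nor have we compared two teams of prescribed sizes, or treated teams in which several members must succeed. As observed in [7], the latter problem contains the inclusion problem for teams of learners that make no mind changes.
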